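\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\pO}{\partial\Omega}
\newcommand{\bO}{\overline\Omega}

\begin{document}

\title{Error estimates of deep learning methods for the nonstationary
magnetohydrodynamics equations in general Lipschitz domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that deep neural network (DNN) approximations of the nonstationary
magnetohydrodynamics equations converge in every bounded Lipschitz domain of
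$\mathbb R^2$ or $\mathbb R^3$, although the magnetic field need not belong to $H^1$.
For a loss built from Lebesgue norms of the residuals, the infimum over networks
tends to zero, and a small loss bounds the error linearly, with a constant
independent of the network. This covers all finite-energy data in two dimensions
and solutions in a Serrin class in three. We also show that the electric boundary
term of the loss cannot be dropped, and that stronger magnetic penalties fail at
reentrant corners.
\end{abstract}

\section{Introduction}

Deep learning methods solve a partial differential equation by minimizing its
residuals over a class of neural networks \cite{RPK,SS}. Two things are needed to
justify them: networks must be able to make the loss small, and a small loss must
force a small error. A general theory is available for linear equations \cite{ZMM}.

The magnetohydrodynamics (MHD) equations couple the Navier--Stokes and Maxwell
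equations, and several network methods have been designed for them \cite{Guan,LWL}.
Ducts and vessels often have reentrant corners, where the magnetic field $B$ is in
general unbounded and not in $H^1$. There, $H^1$-conforming methods can converge to
a wrong field, and special finite elements are required \cite{CD00,LWX}. Networks
are smooth up to the boundary, so it is not clear that they can approximate such
solutions with small residuals.

The closest earlier result is due to Qiu \cite[Theorem 4]{Qiu}, who extended the
Navier--Stokes analysis of Biswas, Tian and Ulusoy \cite{BTU} to MHD. For a strong
solution in a convex planar domain, it gives an error $O(\epsilon^{1/2})$ in
$L^4(0,T;L^2)$ when a certain functional is $O(\epsilon^2)$. That functional
contains $H^{1/2}$ boundary norms and the $L^4(0,T;H^1)$ norms of the networks
themselves. For periodic Navier--Stokes flows, De Ryck, Jagtap and Mishra \cite{DJM}
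obtained bounds whose constants involve the $C^1$ norm of the network. Liu, Li and
Yang \cite{LLY} recently treated planar weak Navier--Stokes solutions by measuring
the boundary residual in $H^1(0,T;H^{1/2})$. None of these results covers singular
magnetic fields.

In this paper the domain is any bounded Lipschitz domain in dimension two or three.
We obtain the following results.
\begin{itemize}
\item The loss \eqref{loss} tends to zero along suitable networks (Theorem
\ref{T:loss}). In two dimensions this holds for all $L^2$ data and all $T$. In three
dimensions it holds as long as the solution stays in a Serrin class.
\item The error is at most a constant times the sum of the residual norms (Theorem
\ref{T:main}). No bound on the network and no $H^1$ regularity of $B$ is assumed.
In two dimensions the magnetic constraints are penalized only in mean square.
\item Our loss contains one term absent from \cite{Qiu}, the tangential electric
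field on the boundary, and the estimate is false without it. On the other hand, at a
reentrant corner an $H^1$ bound on the networks excludes convergence, and an
$H^{1/2}$ penalty on $B\cdot n$ keeps the loss away from zero. No $L^p$ penalty on
$B\cdot n$ with $p>2$ works in all planar domains (Theorem \ref{T:sharp}).
\end{itemize}
All norms in the loss are evaluated exactly. We do not analyze quadrature,
optimization or the pressure error, and we give no rate in terms of the network size.

The Hodge decomposition of the network is taken from \cite{BTU,Qiu}. Lifting rough
boundary values by maximal regularity comes from the theory of very weak solutions
\cite{FGS}; see \cite{BLS} for irregular domains. The perturbation argument in
Serrin norms goes back to \cite{FJR,Giga}, and critical spaces were used for MHD in
Lipschitz domains in \cite{Mon}. That an $L^2$ boundary norm restores the density of
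smooth fields for Maxwell's equations is due to Costabel and Dauge \cite{CD98} and
the work cited there. Our argument adds three observations. In the plane, Faraday's
law controls the gradient part of the magnetic network uniformly in time. The
Maxwell stress of that part drops out of the momentum equation. Finally, Hardy's
inequality and the no-slip condition compensate for the missing derivative of $B$ in
the induction residual.

Section 2 contains the setting and the linear estimates. Section 3 proves that the
loss tends to zero. Section 4 gives the error estimate, convergence and stability,
and the counterexamples.

\section{Preliminaries}

\subsection{The magnetohydrodynamics equations}

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain with
outer normal $n$, and let $\Omega_T=\Omega\times(0,T)$. For constants $\nu,\mu,S>0$ set
\begin{align*}
\fL_f[u,B,p]&=\partial_tu-\nu\Delta u+(u\cdot\nabla)u+SB\times\curl B+\nabla p-f,\\
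\fL_B[u,B]&=\partial_tB+\curl(\mu\curl B-u\times B).
\end{align*}
We consider the problem
\begin{equation}\label{mhd}
\begin{cases}
\fL_f[u,B,p]=0,\quad \fL_B[u,B]=0,\quad \dv u=\dv B=0&\text{in }\Omega_T,\\
u=0,\quad B\cdot n=0,\quad n\times\curl B=0&\text{on }\pO\times(0,T),\\
u(0)=u_0,\quad B(0)=B_0&\text{in }\Omega.
\end{cases}
\end{equation}
Planar fields are regarded as fields in $\mathbb R^3$ independent of $x_3$. Then
$\curl B$ and $u\times B$ have only a third component and are treated as scalars.

We write $\|\cdot\|_a$ for the norm of $L^a(\Omega)$, $(\cdot,\cdot)$ for the
integral pairing and $a'$ for the conjugate exponent. We abbreviate
$L^aL^b=L^a(0,T;L^b(\Omega))$ and $L^aL^b_\partial=L^a(0,T;L^b(\pO))$. The spaces
$L^a_\sigma$ and $W^{1,a}_{0,\sigma}$ are the closures of the solenoidal test fields
$C^\infty_{c,\sigma}$, and $\PP$ is the Leray projection. Throughout,
$u_0,B_0\in L^d_\sigma$ and $f\in L^2L^2$.

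The Stokes operator $A_f$ and the Maxwell operator $A_B$ are the self-adjoint
operators in $L^2_\sigma$ given by the forms
\[
\nu(\nabla\cdot,\nabla\cdot)\ \text{ on }V_f=W^{1,2}_{0,\sigma},\qquad
\mu(\curl\cdot,\curl\cdot)\ \text{ on }V_B=L^2_\sigma\cap H(\curl).
\]
Both have compact resolvent (for $A_B$ see (F4) below). Let $\cS_f$ and $\cS_B$ be
the linear spans of their eigenfunctions. The symbol $(A,D,V,\cS)$ stands for either
$(A_f,\nabla,V_f,\cS_f)$ or $(A_B,\curl,V_B,\cS_B)$.

If $d=2$ let $q=4$. If $d=3$ fix $q\in(3,4]$ close enough to $3$, depending on
$\Omega$. Then the following known results hold.
\begin{itemize}
\item[(F1)] For $q'\le a\le q$, $\PP$ is a bounded projection of $L^a$ onto
$L^a_\sigma$, and $I-\PP$ has range $\nabla W^{1,a}$ \cite{FMM,DM}.

\item[(F2)] For $q'\le a\le q$, $e^{-tA}$ is a bounded analytic semigroup on
$L^a_\sigma$ and has maximal regularity: the map
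$Z\mapsto A\int_0^te^{-(t-\tau)A}Z(\tau)\,d\tau$ is bounded on
$L^b(0,T;L^a_\sigma)$ for $1<b<\infty$. Moreover
$\|(1+A)^{1/2}\varphi\|_a\simeq\|\varphi\|_a+\|D\varphi\|_a$ for $\varphi\in\cS$,
and $\cS_f\subset W^{1,q}_{0,\sigma}$. For $A_f$ see \cite{GT} if $d=2$ and
\cite{Shen,KW,Tolk} if $d=3$. For $A_B$ this follows from the bounded holomorphic
functional calculus and the Riesz transform bounds in
\cite[Theorem 7.1, Corollaries 8.1 and 8.2]{MM}.

\item[(F3)] If $Z\in H^1$ satisfies $-\Delta Z+\nabla\pi=0$ and $\dv Z=0$, then
$\|Z\|_q\le C\|Z\|_{L^d(\pO)}$. Indeed, the solvability of the $L^d$ Dirichlet
problem \cite{MW} bounds the nontangential maximal function of $Z$ in $L^d(\pO)$,
hence $Z$ in $L^{d^2/(d-1)}(\Omega)$.

\item[(F4)] For $y\in H(\curl)\cap H(\dv)$, the conditions $y\cdot n\in L^2(\pO)$
and $n\times y\in L^2(\pO)$ define the same space $\cW$, with equivalent graph
norms. It embeds in $H^{1/2}\subset L^{2d'}$, and $C^\infty(\bO)$ is dense in it
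\cite{Cos,CD98}.

\item[(F5)] There is an operator $\mathsf R$, bounded from $L^a$ to $W^{1,a}$ for
$1<a<\infty$ and from $H^{-1}$ to $L^2$, which preserves $C^\infty(\bO)$, and there
are continuous operators $\mathsf K,\mathsf K':L^a\to C^\infty(\bO)$, with the
following properties. For $y\in H(\curl)$, the field $y-\mathsf R\curl y-\mathsf Ky$
is a gradient. Also $\curl\mathsf Rg=g-\mathsf K'g$ for every scalar $g$ if $d=2$,
and for every divergence-free $g$ if $d=3$ \cite[Theorem 4.6]{CM}.
\end{itemize}

Define $r$, $s$ and the spaces $X$, $Y$ by
\[
\frac2r+\frac dq=1,\qquad \frac1s=\frac1{d'}-\frac1q=\frac1{q'}-\frac1d,\qquad
X=L^rL^q,\qquad Y=L^{2q/d}L^s .
\]
Then $r\ge4$, $q'\le d'\le2\le(q/2)'\le s\le2d'\le q$, and
$X\cdot Y\subset L^2L^{d'}$. For $d=2$ we have $X=Y=L^4(\Omega_T)$. The space $X_t$
is $X$ with $(0,t)$ in place of $(0,T)$. Constants $C$ depend only on
$\Omega,T,\nu,\mu,S,q$.

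A \emph{solution} of \eqref{mhd} is a pair $w=(u,B)\in L^r(0,T;L^q_\sigma)^2$ such that
\begin{equation}\label{weak}
\begin{aligned}
\tfrac d{dt}(u,\varphi)+(u,A_f\varphi)&=(u\otimes u-SB\otimes B,\nabla\varphi)+(f,\varphi),
&&\varphi\in\cS_f,\\
\tfrac d{dt}(B,\psi)+(B,A_B\psi)&=(u\times B,\curl\psi),&&\psi\in\cS_B,
\end{aligned}
\end{equation}
with initial values $(u_0,\varphi)$ and $(B_0,\psi)$. The Lorentz force is written
here by means of the identity
\begin{equation}\label{lorentz}
(h\times\curl h,\varphi)=(h\otimes h,\nabla\varphi)+(h\dv h,\varphi),\qquad\varphi\in\cS_f,
\end{equation}
which holds for $h\in L^q$ with $\curl h,\dv h\in L^2$. Indeed, such an $h$ is in
$H^1_{loc}$, so \eqref{lorentz} holds for $\varphi\in C^\infty_{c,\sigma}$, and both
sides are continuous in $\varphi\in W^{1,q}$.

\subsection{Linear estimates}

For $E\in C^1(\bO)$ and $y\in H(\curl)$ put
$\langle E,y\rangle=(\curl E,y)-(E,\curl y)$. For smooth $y$ this equals
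$\int_{\pO}(n\times E)\cdot y$.

\begin{lemma}\label{L:semi}
Let $q'\le a\le2\le b\le q$, $\vartheta=d(\frac12-\frac1b)$ and $0<t\le T$. Then
\begin{align}
\|\varphi\|_b&\le C\|\varphi\|_2^{1-\vartheta}\|(1+A)^{1/2}\varphi\|_2^\vartheta,
&&\varphi\in V,\label{GN}\\
\|e^{-tA}\varphi\|_b+t^{1/2}\|De^{-tA}\varphi\|_b&\le
Ct^{-\frac d2(\frac1a-\frac1b)}\|\varphi\|_a,&&\varphi\in\cS,\label{LpLq}\\
\|D\varphi\|_s&\le C\|(1+A)\varphi\|_{q'},&&\varphi\in\cS.\label{ell}
\end{align}
For $A=A_f$ the bound for the first term of \eqref{LpLq} holds for $2\le b\le6$.
For $y\in\cW$,
\begin{equation}\label{trace}
|\langle E,y\rangle|\le C\|n\times E\|_{L^2(\pO)}\Bigl(\|y\cdot n\|_{L^2(\pO)}
+\|y\|_2^{1/2}\bigl(\|y\|_2+\|\curl y\|_2+\|\dv y\|_2\bigr)^{1/2}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Put $\hat\varphi=\varphi$ for $\varphi\in V_f$, and
$\hat\varphi=\mathsf R\curl\varphi+\mathsf K\varphi$ for $\varphi\in V_B$. By (F5),
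\[
\varphi=\PP\hat\varphi,\qquad\|\hat\varphi\|_2\le C\|\varphi\|_2,\qquad
\|\hat\varphi\|_{W^{1,a}}\le C(\|\varphi\|_a+\|D\varphi\|_a).
\]
The Gagliardo--Nirenberg inequality for $\hat\varphi$ and (F1) give \eqref{GN}. For
$V_f$ no projection is needed, so $b\le6$ is allowed. In the same way
$W^{1,q'}\subset L^s$ and (F2) give
$\|\varphi\|_s\le C\|(1+A)^{1/2}\varphi\|_{q'}$ on $\cS$. Applying this to
$(1+A)^{1/2}\varphi$ and using (F2) again proves \eqref{ell}. For $a=2$,
\eqref{LpLq} follows from \eqref{GN}, (F2) and the spectral theorem. By duality
$\|e^{-tA}\varphi\|_2\le Ct^{-\frac d2(\frac1a-\frac12)}\|\varphi\|_a$, and the
semigroup property gives the general case.

Choose a smooth field $\xi$ with $\xi\cdot n\ge c>0$ a.e.\ on $\pO$. For smooth $y$
we have the Rellich identity
\[
\dv\bigl(\tfrac12|y|^2\xi-(y\cdot\xi)y\bigr)=\xi\cdot(y\times\curl y)-(y\cdot\xi)\dv y
+\tfrac12|y|^2\dv\xi-y\cdot(y\cdot\nabla)\xi .
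\]
Integration and Young's inequality bound $\|y\|_{L^2(\pO)}$ by a constant times the
bracket in \eqref{trace}. This proves \eqref{trace} for smooth $y$, and (F4) extends
it to $\cW$.
\end{proof}

Since $\cS$ is dense in $V\supset C^\infty_{c,\sigma}$, \eqref{GN} shows that $\cS$
is dense in $L^a_\sigma$ for $q'\le a\le q$.

\begin{lemma}\label{L:lin}
Let $\frac1\gamma=\frac1r+1-\frac d4$ and $\frac1m=\frac1q+\frac12$. Consider the problem
\begin{equation}\label{lin}
\begin{aligned}
\tfrac d{dt}(y,\varphi)+(y,A\varphi)&=(Z,A\varphi)+(F+G,D\varphi)+(R+K,\varphi)
-\langle E,\varphi\rangle,\\
(y,\varphi)|_{t=0}&=(y_0,\varphi),\qquad\varphi\in\cS,
\end{aligned}
\end{equation}
where $E\in L^2(0,T;C^1(\bO))$, with $E=0$ if $A=A_f$ and $K=0$ if $A=A_B$. If the
norms below are finite, there is a unique solution $y\in L^1(0,T;L^2_\sigma)$, and
\begin{equation}\label{linest}
\begin{aligned}
\|y\|_X\le C\bigl(&\|y_0\|_d+\|Z\|_X+\|F\|_{L^{r/2}L^{q/2}}+\|G\|_{L^rL^{s'}}\\
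&+\|R\|_{L^2L^{d'}}+\|K\|_{L^\gamma L^m}+\|n\times E\|_{L^2L^2_\partial}\bigr).
\end{aligned}
\end{equation}
If $y_0\in\cS$ and $R$ is the only forcing term, then
\begin{equation}\label{linD}
\|Dy\|_Y\le\|De^{-tA}y_0\|_Y+C\|R\|_{L^2L^{d'}},
\end{equation}
and for $A=A_f$ we have $y(t)\in W^{1,s}_0$ a.e. Both estimates hold on every
interval $(0,t)\subset(0,T)$ with the same constant.
\end{lemma}

\begin{proof}
For an eigenfunction $\varphi$, \eqref{lin} is a scalar ordinary differential
equation. This gives uniqueness. It also gives the last assertion, by setting the
forcing to zero after time $t$. By linearity we may treat the data separately.

\emph{The initial value.} Here $y=e^{-tA}\PP y_0$. For $d=2$ the bound follows from
\eqref{GN} and the energy identity. For $d=3$ let
$\kappa=\frac32(\frac12-\frac1q)$. The sublinear map $y_0\mapsto\|y(\cdot)\|_q$ is
bounded from $L^2$ to $L^{1/\kappa,\infty}(0,T)$ by \eqref{LpLq}, and from $L^q$ to
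$L^\infty(0,T)$ by (F1) and (F2). Since $r\ge3$, Marcinkiewicz interpolation shows
that it is bounded from $L^3$ to $L^r(0,T)$.

\emph{The terms $F,R,K,E$.} For $\varphi\in\cS$ put $\varphi_t=e^{-tA}\varphi$.
Duhamel's formula reads
\[
(y(t),\varphi)=\int_0^t\bigl[(F(\tau),D\varphi_{t-\tau})
+(R(\tau)+K(\tau),\varphi_{t-\tau})-\langle E(\tau),\varphi_{t-\tau}\rangle\bigr]d\tau .
\]
If $\|\varphi\|_{q'}\le1$, Lemma \ref{L:semi} gives
\begin{align*}
\|D\varphi_t\|_{(q/2)'}&\le Ct^{-1+1/r},&
\|\varphi_t\|_d&\le Ct^{1-d/2-1/r}\le Ct^{-1/2-1/r},\\
\|\varphi_t\|_{m'}&\le Ct^{-d/4}\quad(A=A_f),&
|\langle E,\varphi_t\rangle|&\le Ct^{-(d-1)/4-1/r}\|n\times E\|_{L^2(\pO)}.
\end{align*}
Here $m'\le6$, and the last power is also at most $Ct^{-1/2-1/r}$. By the
Hardy--Littlewood--Sobolev inequality, convolution with $t^{-1+1/r}$,
$t^{-1/2-1/r}$ and $t^{-d/4}$ maps $L^{r/2}$, $L^2$ and $L^\gamma$, respectively,
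into $L^r$. The dual of $L^{q'}_\sigma$ is $L^q_\sigma$ by (F1). Hence the formula
defines $y(t)\in L^q_\sigma$ for a.e.\ $t$, with the required bound.

\emph{The term $Z$.} The solution is $A\int_0^te^{-(t-\tau)A}\PP Z\,d\tau$, and (F2) applies.

\emph{The term $G$.} By \eqref{ell}, the functional
$\varphi\mapsto(G(t),D(1+A)^{-1}\varphi)$ is represented by some
$\tilde Z(t)\in L^q_\sigma$ with $\|\tilde Z(t)\|_q\le C\|G(t)\|_{s'}$. Thus
$(G,D\varphi)=(\tilde Z,A\varphi)+(\tilde Z,\varphi)$, and both terms have been treated.

Finally, \eqref{LpLq} gives $\|De^{-tA}\varphi\|_s\le Ct^{-1+1/r}\|\varphi\|_{d'}$,
and convolution with $t^{-1+1/r}$ maps $L^2$ into $L^{2q/d}$. This proves
\eqref{linD} when $\PP R\in C^\infty([0,T])\otimes\cS$. Density gives the general
case and the assertion $y(t)\in W_0^{1,s}$.
\end{proof}

\begin{remark}\label{R:exist}
For $d=2$ a solution exists for all data and all $T$. Indeed, by \eqref{lorentz} the
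Galerkin approximations in $\cS_f\times\cS_B$ satisfy the energy identity, so by
\eqref{GN} they are bounded in $L^4(\Omega_T)$. The usual compactness argument
\cite{ST} gives a solution in $L^\infty L^2\cap L^2(0,T;V_f\times V_B)$ with
\[
\|w\|_X\le C(\|u_0\|_2+\|B_0\|_2+\|f\|_{L^2L^2}).
\]
For $d=3$, \eqref{linest} and the contraction principle give a solution on a short
time interval, and on $(0,T)$ for small data.
\end{remark}

To handle large solutions we use an equivalent norm. Given $w\in X$ and $\delta>0$,
choose $0=t_0<\dots<t_J=T$ with
\[
\|w\|_{L^r(t_{j-1},t_j;L^q)}\le\delta\quad(1\le j\le J),\qquad J\le1+(\|w\|_X/\delta)^r .
\]
For a function $g$ of time put $[g]_a=\sum_{j=1}^J2^{-j}\|g\|_{L^a(0,t_j)}$, and
define $[\,\cdot\,]_X$ and $[\,\cdot\,]_Y$ in the same way. Then
$2^{-J}\|g\|_{L^a}\le[g]_a\le\|g\|_{L^a}$, and Lemma \ref{L:lin} holds in these norms
with the same constants. H\"older's inequality on each subinterval and
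$\sum_{j\ge i}2^{-j}\le2^{1-i}$ give
\begin{equation}\label{holder}
[gh]_a\le2\max_j\|g\|_{L^r(t_{j-1},t_j)}\,[h]_b,\qquad\frac1a=\frac1r+\frac1b .
\end{equation}

\subsection{Neural networks}

Fix a $C^2$ activation function that is not a polynomial, for example $\tanh$. Let
$\mathfrak F_N$ be the set of feedforward networks
$(x,t)\mapsto(u_\theta,B_\theta,p_\theta)$ with at most $N$ parameters. Every smooth
triple is a limit of networks in $C^2(\overline{\Omega_T})$ \cite[Theorem 4.1]{Pin}.
We call any triple of class $C^2(\overline{\Omega_T})$ a \emph{trial triple}. Its
electric field is
\[
E_\theta=\mu\curl B_\theta-u_\theta\times B_\theta .
\]
When $u=0$ on the boundary, the condition $n\times\curl B=0$ says that the
tangential electric field vanishes.

\section{Convergence of the loss function}

Let $\rho=2$ if $d=2$ and $\rho=\infty$ if $d=3$. The loss of a trial triple is
\begin{equation}\label{loss}
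\begin{aligned}
\cE={}&\|\fL_f[u_\theta,B_\theta,p_\theta]\|_{L^2L^{d'}}
+\|\fL_B[u_\theta,B_\theta]\|_{L^2L^{d'}}
+\|u_\theta(0)-u_0\|_d+\|B_\theta(0)-B_0\|_d\\
&+\|\dv u_\theta\|_{L^rL^2}+\|u_\theta\|_{L^rL^d_\partial}
+\|\dv B_\theta\|_{L^\rho L^2}+\|B_\theta\cdot n\|_{L^\rho L^2_\partial}
+\|n\times E_\theta\|_{L^2L^2_\partial}.
\end{aligned}
\end{equation}
For $d=2$ every term is an $L^2$ norm, except that the two velocity constraints are
measured in $L^4$ in time, as in \cite{Qiu}.

The induction residual contains $(u\cdot\nabla)B$. The first lemma controls this
term without any global bound on $\nabla B$.

\begin{lemma}\label{L:prod}
Let $(a,b)=(s,q)$ or $(a,b)=(2d',2d')$. Let $v\in W^{1,a}_0$, and let $h\in L^b$
satisfy $\dv h=0$ and $\curl h\in L^a$. Then $v\times h\in W^{1,d'}_0$ and
\[
\|\nabla(v\times h)\|_{d'}\le C\bigl(\|\nabla v\|_a\|h\|_b+\|v\|_b\|\curl h\|_a\bigr).
\]
\end{lemma}

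\begin{proof}
Let $\ell(x)=\operatorname{dist}(x,\pO)$. Cover $\Omega$ by Whitney balls $Q$ whose
doubles lie in $\Omega$ and have bounded overlap. Let $\Gamma$ be the fundamental
solution of $-\Delta$ and put $h_Q=\curl\Gamma*(1_{2Q}\curl h)$. Then
$\|\nabla h_Q\|_{L^a(\mathbb R^d)}\le C\|\curl h\|_{L^a(2Q)}$, and the mean of
$|h_Q|$ over $2Q$ is at most $C\operatorname{diam}Q$ times that of $|\curl h|$. The
field $h-h_Q$ is harmonic in $2Q$. Hence, on $Q$,
\[
|\nabla h|\le|\nabla h_Q|+\frac C{|Q|}\int_{2Q}|\curl h|+\frac C{\ell\,|Q|}\int_{2Q}|h| .
\]
Summing over the balls gives $|\nabla h|\le g_1+g_2/\ell$ with
$\|g_1\|_a\le C\|\curl h\|_a$ and $\|g_2\|_b\le C\|h\|_b$. For $v\in C_c^\infty$ the
estimate follows from H\"older's inequality, since $\frac1a+\frac1b=\frac1{d'}$, and
from Hardy's inequality $\|v/\ell\|_a\le C\|\nabla v\|_a$. The general case follows
by density, because $W^{1,a}_0\subset L^b$.
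\end{proof}

\begin{lemma}\label{L:smooth}
(i) For $v\in\cS_f$ there are $v^k,\pi^k\in C^\infty(\bO)$ such that $v^k\to v$ in
$W^{1,q}$ and $-\nu\Delta v^k+\nabla\pi^k\to A_fv$ in $L^2$.

(ii) For $h\in\cS_B$ there are $h^k\in C^\infty(\bO)$ such that $\dv h^k=0$ and
\begin{gather*}
\|h^k-h\|_{2d'}+\|\curl(h^k-h)\|_{2d'}+\|\mu\curl\curl h^k-A_Bh\|_2\to0,\\
\|h^k\cdot n\|_{L^2(\pO)}+\|n\times\curl h^k\|_{L^2(\pO)}\to0 .
\end{gather*}
\end{lemma}

\begin{proof}
(i) We have $A_fv=-\nu\Delta v+\nabla\pi$ with $\pi\in L^2$, and $v,\pi$ are smooth
inside $\Omega$. Take a finite smooth partition of unity $\{\zeta_i\}$ near $\bO$ and
vectors $\xi_i$ such that $x+\xi_i/k\in\Omega$ for
$x\in\bO\cap\operatorname{supp}\zeta_i$ and large $k$. Put
$(v_i,\pi_i)=(v,\pi)(\cdot+\xi_i/k)$ and $(v^k,\pi^k)=\sum_i\zeta_i(v_i,\pi_i)$.
Then $v^k\to v$ in $W^{1,q}$, and
\[
-\nu\Delta v^k+\nabla\pi^k=\sum_i\zeta_i\,(A_fv)(\cdot+\xi_i/k)
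-\sum_i\bigl(2\nu(\nabla\zeta_i\cdot\nabla)v_i+\nu v_i\Delta\zeta_i-\pi_i\nabla\zeta_i\bigr).
\]
The last sum tends to zero in $L^2$ because $\sum_i\zeta_i=1$.

(ii) A smooth field $y$ can be made divergence-free by subtracting a smooth gradient
whose $H^1$ norm is at most $C\|\dv y\|_2$. It suffices to use the Newton potential
of a smooth compactly supported extension of $\dv y$ with at most twice its $L^2$
norm. This correction does not change $\curl y$. Note also that $H^1\subset\cW$.

Let $j=\curl h$. For $\psi\in H(\curl)$, testing with $\PP\psi\in V_B$ gives
$\mu(j,\curl\psi)=(A_Bh,\psi)$. Thus $\mu\curl j=A_Bh$ and $n\times j=0$. If $d=2$,
then $j\in H^1_0$, and we choose $j^k\in C_c^\infty$ converging to $j$ in $H^1$. If
$d=3$, then $j\in\cW$, and (F4) with the above correction gives smooth
divergence-free $j^k\to j$ in $\cW$. In both cases $j^k\to j$ in
$L^{2d'}\cap H(\curl)$ and $n\times j^k\to0$ in $L^2(\pO)$.

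Choose smooth $y^k\to h$ in $\cW$, and put $g^k=j^k-\curl y^k$, so that $g^k\to0$ in
$L^2$. Let $h^k$ be the divergence-free correction of $y^k+\mathsf Rg^k$. By (F5),
$h^k\to h$ in $\cW$ and $\curl h^k=j^k-\mathsf K'g^k$, where $\mathsf K'g^k\to0$ in
$C^1(\bO)$. All the assertions follow.
\end{proof}

\begin{theorem}\label{T:loss}
Assume that \eqref{mhd} has a solution on $(0,T)$, which is always true for $d=2$. Then
\[
\lim_{N\to\infty}\ \inf_{\mathfrak F_N}\cE=0 .
\]
\end{theorem}

\begin{proof}
The loss is continuous on $C^2(\overline{\Omega_T})$. It is therefore enough to find,
for each small $\eta>0$, a smooth triple with $\cE\le C\eta$. Let $w$ be the
solution. For pairs $v=(v_1,v_2)$ write $\mathbf Av=(A_fv_1,A_Bv_2)$,
$Dv=(\nabla v_1,\curl v_2)$ and
\[
\cN(v)=(\cN_1(v),\cN_2(v))
=\bigl((v_1\cdot\nabla)v_1+Sv_2\times\curl v_2,\ -\curl(v_1\times v_2)\bigr).
\]
Call $v\in L^r(0,T;L^q_\sigma)^2$ \emph{regular} if $Dv\in Y$ and
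$v_1(t)\in W^{1,s}_0$ a.e. The elements of
$\cD=C^\infty([0,T])\otimes(\cS_f\times\cS_B)$ are regular. For regular $v,\bar v$,
Lemma \ref{L:prod} gives, at a.e.\ time,
\begin{equation}\label{Nlip}
\|\cN(v)-\cN(\bar v)\|_{d'}\le C(\|v\|_q+\|\bar v\|_q)\|D(v-\bar v)\|_s
+C(\|Dv\|_s+\|D\bar v\|_s)\|v-\bar v\|_q .
\end{equation}

\emph{Step 1: an approximate solution in $\cD$.} Choose
$w_0^\eta\in\cS_f\times\cS_B$ within $\eta$ of $(u_0,B_0)$ in $L^d$. Let $\Phi v$ be
the solution of the linear problems obtained by evaluating the right-hand sides of
\eqref{weak} at $v$, with initial value $w_0^\eta$. We use the norms $[\,\cdot\,]$
associated with $w$ and $\delta$, and the ball
\[
\mathcal B=\{v\in L^r(0,T;L^q_\sigma)^2:\ [v-w]_X\le2^{-J}\delta\}.
\]
Every $v\in\mathcal B$ satisfies $\|v\|_{L^r(t_{j-1},t_j;L^q)}\le2\delta$ for all
$j$. By \eqref{linest} and \eqref{holder},
\[
[\Phi v-\Phi\bar v]_X\le C\delta[v-\bar v]_X\quad(v,\bar v\in\mathcal B),\qquad
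[\Phi w-w]_X\le C\eta .
\]
Fix $\delta$ so that $C\delta\le\frac12$, here and in the next display. For small
$\eta$, $\Phi$ is then a contraction of $\mathcal B$ into itself. Choose
$v^0\in\cD\cap\mathcal B$ and put $v^{i+1}=\Phi v^i$, so that
$\|v^{i+1}-v^i\|_X\to0$.

If $v$ is regular, then by \eqref{lorentz} and Lemma \ref{L:prod} the forcing of
$\Phi v$ is $R=(f,0)-\cN(v)\in L^2L^{d'}$. By \eqref{linD}, all $v^i$ are therefore
regular. From \eqref{linD}, \eqref{Nlip} and \eqref{holder} we get
\begin{align*}
[Dv^{i+1}]_Y&\le C'+C\delta[Dv^i]_Y,\\
[D(v^{i+1}-v^i)]_Y&\le C\delta[D(v^i-v^{i-1})]_Y
+C(\|Dv^i\|_Y+\|Dv^{i-1}\|_Y)\|v^i-v^{i-1}\|_X,
\end{align*}
where $C'$ depends on $w_0^\eta$ and $f$ but not on $i$. The first inequality shows
that $Dv^i$ is bounded in $Y$. The second then gives $D(v^{i+1}-v^i)\to0$ in $Y$. By
\eqref{Nlip}, $\cN(v^{i+1})-\cN(v^i)\to0$ in $L^2L^{d'}$.

Fix a large $i$. Approximate $\PP((f,0)-\cN(v^i))$ in $L^2L^{d'}$ by $g\in\cD$, and
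let $\tilde w=(\tilde u,\tilde B)\in\cD$ solve $\partial_t\tilde w+\mathbf A\tilde w=g$,
$\tilde w(0)=w_0^\eta$. By Lemma \ref{L:lin} we can make
$\|\tilde w-v^{i+1}\|_X+\|D(\tilde w-v^{i+1})\|_Y$ as small as we wish. Using
\eqref{Nlip} once more, we can thus arrange that
\[
\|\partial_t\tilde w+\mathbf A\tilde w+\PP\cN(\tilde w)-(\PP f,0)\|_{L^2L^{d'}}\le\eta .
\]
The field $\cN_2(\tilde w)$ is the curl of an element of $W^{1,d'}_0$, so
$\PP\cN_2(\tilde w)=\cN_2(\tilde w)$. By (F1) there is a smooth $\tilde p$ with
$\|\nabla\tilde p+(I-\PP)(\cN_1(\tilde w)-f)\|_{L^2L^{d'}}\le\eta$. Hence
\begin{equation}\label{approx}
\|\partial_t\tilde w+\mathbf A\tilde w+\cN(\tilde w)+(\nabla\tilde p-f,0)\|_{L^2L^{d'}}\le2\eta .
\end{equation}

\emph{Step 2: smoothing up to the boundary.} Write
$\tilde u=\sum_i\alpha_i(t)\varphi_i$ and $\tilde B=\sum_i\beta_i(t)h_i$ as finite
sums. Let $B^k=\sum_i\beta_ih_i^k$, with $h_i^k$ from Lemma \ref{L:smooth}(ii). By
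H\"older's inequality and Lemma \ref{L:prod} with $a=b=2d'$, we have
$\cN(\tilde u,B^k)\to\cN(\tilde w)$ in $L^\infty L^{d'}$. Also, uniformly in time,
\begin{gather*}
B^k\to\tilde B\ \text{ in }L^d,\qquad
\partial_tB^k+\mu\curl\curl B^k\to\partial_t\tilde B+A_B\tilde B\ \text{ in }L^2,\\
B^k\cdot n\to0,\qquad n\times\curl B^k\to0\quad\text{in }L^2(\pO),
\end{gather*}
and $\dv B^k=0$. Fix $k$ so that all these errors are at most $\eta$.

Next let $u^l=\sum_i\alpha_i\varphi_i^l$ and $p^l=\tilde p+\sum_i\alpha_i\pi_i^l$,
with $\varphi_i^l,\pi_i^l$ from Lemma \ref{L:smooth}(i). Uniformly in time,
$u^l\to\tilde u$ in $W^{1,q}\subset C(\bO)$ and
\[
\partial_tu^l-\nu\Delta u^l+\nabla p^l\to\partial_t\tilde u+A_f\tilde u+\nabla\tilde p
\quad\text{in }L^2 .
\]
Since $B^k$ is now a fixed smooth field, $\cN(u^l,B^k)\to\cN(\tilde u,B^k)$ in
$L^\infty L^{d'}$. Moreover $\dv u^l\to0$ in $L^\infty L^2$, while $u^l$ and
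$u^l\times B^k$ tend to zero uniformly on the boundary. Together with
\eqref{approx}, this shows that $(u^l,B^k,p^l)$ has $\cE\le C\eta$ for large $l$.
\end{proof}

\section{Convergence rates and stability of DNN}

\subsection{The error estimate}

We first estimate the parts of a trial triple that violate the constraints. For
$U\in H^1$ let $\Pi U\in V_f$ be defined by
$(\nabla\Pi U,\nabla\varphi)=(\nabla U,\nabla\varphi)$ for all $\varphi\in V_f$.

\begin{lemma}\label{L:hodge}
For a trial triple put $Z=u_\theta-\Pi u_\theta$ and $k=(I-\PP)B_\theta$. Then
\[
\|Z\|_X+\|k\|_{L^\rho L^{2d'}}+\|k\|_{L^\infty L^d}\le C\cE .
\]
\end{lemma}

\begin{proof}
Fix a time and put $Z_1=-\nabla\Gamma*(1_\Omega\dv u_\theta)$. Then
$\dv Z_1=\dv u_\theta$ and $\|Z_1\|_{H^1}\le C\|\dv u_\theta\|_2$. We have
$Z=(I-\Pi)Z_1+(I-\Pi)(u_\theta-Z_1)$. The second summand solves the homogeneous
Stokes system and has trace $u_\theta-Z_1$. By (F3) and the Sobolev and trace
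inequalities,
\[
\|Z\|_q\le C(\|\dv u_\theta\|_2+\|u_\theta\|_{L^d(\pO)}).
\]

For $\psi\in L^2$ write $(I-\PP)\psi=\nabla\chi$ with $\int_\Omega\chi=0$. Then
\[
(k,\psi)=(B_\theta,\nabla\chi)=\int_{\pO}\chi\,B_\theta\cdot n-(\dv B_\theta,\chi).
\]
The exponent conjugate to $2d'$ is $a=2d/(d+1)$. By the Sobolev and trace
inequalities and (F1), $\|\chi\|_2+\|\chi\|_{L^2(\pO)}\le C\|\psi\|_a$. Hence
\[
\|k\|_{2d'}\le C(\|\dv B_\theta\|_2+\|B_\theta\cdot n\|_{L^2(\pO)}).
\]
This proves the first two bounds. For $d=3$ the third coincides with the second.

For $d=2$ we use Faraday's law $\partial_tB_\theta=\fL_B-\curl E_\theta$. We have
$\curl k=0$, $\dv k=\dv B_\theta$ and $k\cdot n=B_\theta\cdot n$, so $k\in\cW$. By
\eqref{trace},
\begin{align*}
\tfrac12\tfrac d{dt}\|k\|_2^2&=(\partial_tB_\theta,k)=(\fL_B,k)-\langle E_\theta,k\rangle\\
&\le C\bigl(\|k\|_2^2+\|\fL_B\|_2^2+\|\dv B_\theta\|_2^2
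+\|B_\theta\cdot n\|_{L^2(\pO)}^2+\|n\times E_\theta\|_{L^2(\pO)}^2\bigr).
\end{align*}
Since $k(0)=(I-\PP)(B_\theta(0)-B_0)$, Gr\"onwall's inequality gives the third bound.
\end{proof}

\begin{theorem}\label{T:main}
Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain. There
is a constant $C_*=C_*(\Omega,T,\nu,\mu,S,q)$ with the following property. Let
$w=(u,B)$ be a solution of \eqref{mhd} and put
$\Lambda=\exp\bigl(C_*(1+\|w\|_X^r)\bigr)$. Then every trial triple with
$\cE\le1/\Lambda$ satisfies
\begin{equation}\label{main}
\|u_\theta-u\|_{L^rL^q}+\|\PP B_\theta-B\|_{L^rL^q}
+\|B_\theta-\PP B_\theta\|_{L^\infty L^d}\le\Lambda\cE .
\end{equation}
In particular,
\[
\|u_\theta-u\|_{L^rL^d}+\|B_\theta-B\|_{L^rL^d}\le C\Lambda\cE .
\]
For $d=2$ the last norm is that of $L^4(0,T;L^2)$, and $\Lambda$ is bounded in terms
of the $L^2$ norms of the data.
\end{theorem}

\begin{proof}
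Let $Z$ and $k$ be as in Lemma \ref{L:hodge}. Put $h=\PP B_\theta\in V_B$ and
$y=(u_\theta-u,\,h-B)$. Then $y\in X$ by (F1).

\emph{Step 1: the error equations.} Let $\varphi\in\cS_f$. We have
\begin{gather*}
(-\nu\Delta u_\theta+\nabla p_\theta,\varphi)
=\nu(\nabla\Pi u_\theta,\nabla\varphi)=(u_\theta-Z,A_f\varphi),\\
((u_\theta\cdot\nabla)u_\theta,\varphi)
=-(u_\theta\otimes u_\theta,\nabla\varphi)-(u_\theta\dv u_\theta,\varphi).
\end{gather*}
Subtract \eqref{lorentz} for $k$ from \eqref{lorentz} for $B_\theta=h+k$. Since
$\curl k=0$, the terms quadratic in $k$ disappear:
\[
(B_\theta\times\curl B_\theta,\varphi)
=(h\otimes h+h\otimes k+k\otimes h,\nabla\varphi)+(h\dv B_\theta,\varphi).
\]
Therefore $\PP u_\theta-u$ solves \eqref{lin} for $A_f$, with the above $Z$, with
$y_0=u_\theta(0)-u_0$, $R=\fL_f[u_\theta,B_\theta,p_\theta]$, and with
\begin{gather*}
F=u_\theta\otimes u_\theta-u\otimes u-S(h\otimes h-B\otimes B),\\
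G=-S(h\otimes k+k\otimes h),\qquad K=u_\theta\dv u_\theta-Sh\dv B_\theta .
\end{gather*}
For $\psi\in\cS_B$, the identity $\curl h=\curl B_\theta$ gives
\[
(\curl E_\theta,\psi)=(h,A_B\psi)-(u_\theta\times B_\theta,\curl\psi)
+\langle E_\theta,\psi\rangle .
\]
Therefore $h-B$ solves \eqref{lin} for $A_B$, with $Z=0$, $y_0=B_\theta(0)-B_0$,
$R=\fL_B[u_\theta,B_\theta]$, and with
\[
F=u_\theta\times h-u\times B,\qquad G=u_\theta\times k,\qquad E=E_\theta .
\]

\emph{Step 2: the nonlinear inequality.} In both problems
$\|F\|_{q/2}\le C(\|w\|_q+\|y\|_q)\|y\|_q$ at a.e.\ time. Note that
$\frac1{s'}=\frac1q+\frac1d$ and $\frac4{4-d}\le\min(r,\rho)$. H\"older's inequality
and Lemma \ref{L:hodge} therefore give
\[
\|G\|_{L^r(0,t;L^{s'})}+\|K\|_{L^\gamma(0,t;L^m)}\le C\cE(\|w\|_X+\|y\|_{X_t}).
\]
Also $(I-\PP)u_\theta=(I-\PP)Z$ has norm at most $C\cE$ in $X$. By Lemma
\ref{L:lin}, for every $t\le T$,
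\begin{equation}\label{nonlin}
\|y\|_{X_t}\le C_0\Bigl(\cE(1+\|w\|_X)+(\cE+\|y\|_{X_t})\|y\|_{X_t}
+\bigl\|\,\|w\|_q\|y\|_q\bigr\|_{L^{r/2}(0,t)}\Bigr).
\end{equation}

\emph{Step 3: continuation.} Let $\delta=1/(8C_0)$ and take the partition associated
with $w$ and $\delta$. Suppose that $\cE\le\delta$, and that
$\|y\|_{X_\tau}\le\delta$ for some $\tau\le T$. Put $y^\tau=1_{(0,\tau)}y$. Apply
\eqref{nonlin} with $t=\min(t_j,\tau)$, multiply by $2^{-j}$ and sum over $j$. By
\eqref{holder},
\[
[y^\tau]_X\le C_0\cE(1+\|w\|_X)+4C_0\delta\,[y^\tau]_X .
\]
Consequently
\[
\|y\|_{X_\tau}\le\Lambda_0\cE,\qquad\Lambda_0=2^{J+1}C_0(1+\|w\|_X).
\]
Recall that $J\le1+(\|w\|_X/\delta)^r$. For large $C_*$, the hypothesis
$\cE\le1/\Lambda$ thus implies $\cE\le\delta$ and $\Lambda_0\cE\le\delta/2$. The
function $\tau\mapsto\|y\|_{X_\tau}$ is continuous and vanishes at $0$, so it never
reaches $\delta$. Hence $\|y\|_X\le\Lambda_0\cE$. Adding the bound for $k$ and
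enlarging $C_*$ proves \eqref{main}. The statement for $d=2$ follows from Remark
\ref{R:exist}, because solutions are unique: by Theorem \ref{T:loss} and
\eqref{main}, any two solutions are limits of the same sequence of networks.
\end{proof}

\begin{theorem}\label{T:conv}
Let $(u,B)$ be the solution of \eqref{mhd}, and let $\Lambda$ be as in Theorem \ref{T:main}.

(i) If $(u_{\theta_N},B_{\theta_N},p_{\theta_N})\in\mathfrak F_N$ has loss at most
$\inf_{\mathfrak F_N}\cE+o(1)$, then $u_{\theta_N}\to u$ in $L^rL^q$ and
$B_{\theta_N}\to B$ in $L^rL^d$ as $N\to\infty$.

(ii) Let one trial triple have loss $\cE_1$ for the data $(u_0,B_0,f)$, and let a
second have loss $\cE_2$ for data $(\bar u_0,\bar B_0,\bar f)$. Put
\[
\epsilon=\cE_1+\cE_2+\|u_0-\bar u_0\|_d+\|B_0-\bar B_0\|_d+\|f-\bar f\|_{L^2L^{d'}} .
\]
If $\epsilon\le1/\Lambda$, then
$\|u_{\theta,1}-u_{\theta,2}\|_{L^rL^q}+\|B_{\theta,1}-B_{\theta,2}\|_{L^rL^d}\le C\Lambda\epsilon$.
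\end{theorem}

\begin{proof}
Part (i) combines Theorems \ref{T:loss} and \ref{T:main}. In (ii), both triples have
loss at most $\epsilon$ for the data $(u_0,B_0,f)$, so Theorem \ref{T:main} applies
to each of them.
\end{proof}

\begin{remark}
The first power of $\cE$ in \eqref{main} is optimal. For zero data and
$0\ne\varphi\in C^\infty_{c,\sigma}$, the triple $(\eta t\varphi,0,0)$ has loss
$O(\eta)$ as $\eta\to0$, and its error is proportional to $\eta$.

For $d=3$ the loss depends on the exponent $q$ only through $r$. One may replace $r$
by $\infty$ in \eqref{loss}. This strengthens the loss, and the proof of Theorem
\ref{T:loss} makes the two terms concerned small uniformly in time. The method can
therefore be used without knowing $q$.
\end{remark}

\subsection{Sharpness of the magnetic boundary terms}

\begin{theorem}\label{T:sharp}
Let $d=2$.

(i) Let $\Omega$ be the unit disc and let all data vanish. There are smooth triples
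for which every term of \eqref{loss} except the last is zero, while
$\|B_\theta-B\|_{L^2L^2}$ is any prescribed positive number.

(ii) Let $\Omega=\{z\in\mathbb C:0<|z|<1,\ 0<\arg z<\omega\}$ with
$\pi<\omega<2\pi$, and let $u_0=0$ and $f=0$. There is $B_0\in C^\infty_{c,\sigma}$
such that $B(t)\notin H^1$ for a set of times of positive measure, and such that
\[
\inf\bigl(\cE+\|B_\theta\cdot n\|_{L^1L^p_\partial}\bigr)>0
\qquad\text{for every }p>\frac\omega{\omega-\pi},
\]
where the infimum is over all trial triples.
\end{theorem}

\begin{proof}
(i) Let $a$ solve $\partial_ta=\mu\Delta a$ in $\mathbb R^2$, with a smooth radial
initial value that is nonnegative, nonzero and supported in $2<|x|<3$. Put
$u_\theta=0$ and $B_\theta=\curl a$. This field is divergence-free and tangent to the
unit circle. It vanishes in $\Omega$ at $t=0$, and $\fL_B[0,B_\theta]=0$. The field
$B_\theta\times\curl B_\theta=\Delta a\,\nabla a$ is smooth and radial, hence a
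gradient, so $\fL_f=0$ for a suitable $p_\theta$. For $t>0$, $a(t)$ is real analytic
and nonconstant, so $B_\theta\not\equiv0$ in $\Omega$, whereas $B=0$. It remains to
multiply $a$ by a constant.

(ii) We use the dual singular function of the corner \cite{Gri}. Let
$\lambda=\pi/\omega\in(\frac12,1)$ and write $z^{-\lambda}+z^\lambda=\alpha+i\beta$.
Then $\alpha,\beta\in L^2$, $\nabla\alpha=\curl\beta$, and $\beta=0$ on
$\pO\setminus\{0\}$. Also $\alpha\in L^{p'}(\pO)$, since $p>\omega/(\omega-\pi)$
means $\lambda p'<1$. For $H\in C^1(\bO)$ we integrate by parts outside a disc of
radius $\epsilon$ about the origin. The arc contributes $O(\epsilon^{1-\lambda})$, so
\begin{equation}\label{dual}
(\curl H,\beta)=(H,\nabla\alpha)=\int_{\pO}\alpha\,H\cdot n-(\dv H,\alpha).
\end{equation}
By density the outer members of \eqref{dual} are equal for all $H\in H^1$.

Let $\Delta_D$ be the Dirichlet Laplacian. The operator $I-e^{\mu T\Delta_D}$ is
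injective on $L^2$, so there is $a_0\in C_c^\infty$ with
$c=(a_0,(I-e^{\mu T\Delta_D})\beta)\ne0$. Put $a(t)=e^{\mu t\Delta_D}a_0$. Then
$\curl a$ solves \eqref{lin} for $A_B$ without forcing, and
\[
\int_0^T(\curl\curl a,\beta)\,dt=-\frac1\mu\int_0^T(\partial_ta,\beta)\,dt=\frac c\mu .
\]
Take $B_0=\eta\curl a_0$. By Remark \ref{R:exist},
$\|u\times B\|_{L^2L^2}=O(\eta^2)$. The difference $B-\eta\curl a$ solves \eqref{lin}
with $F=u\times B$ and no other data. By the energy inequality its curl is
$O(\eta^2)$ in $L^2L^2$. We fix $\eta>0$ so small that
\begin{equation}\label{nonzero}
\int_0^T(\curl B,\beta)\,dt=\frac{c\eta}\mu+O(\eta^2)\ne0 .
\end{equation}
By \eqref{dual}, $(\curl B(t),\beta)=0$ whenever $B(t)\in H^1$. This proves the first
assertion.

Suppose now that the infimum is zero, and let $(u^l,B^l,p^l)$ be a minimizing
sequence with electric fields $E^l$. By Theorem \ref{T:main} and Lemma
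\ref{L:hodge}, $B^l\to B$ in $L^4L^2$, $u^l$ is bounded in $L^4L^4$, and $B^l$ is
bounded in $L^2L^4$. Hence $u^l\times B^l$ is bounded in $L^{4/3}L^2$. Let
$\zeta\in C_c^\infty(0,T)$. The scalar function $\int\zeta E^l\,dt$ has a bounded
trace in $L^2(\pO)$, and
\[
\curl\int\zeta E^l\,dt=\int\zeta\,\fL_B[u^l,B^l]\,dt+\int\zeta'B^l\,dt
\]
is bounded in $L^2$. So this function is bounded in $H^1$. It follows that
$\int\zeta\curl B^l\,dt=\mu^{-1}\int\zeta(E^l+u^l\times B^l)\,dt$ is bounded in
$L^2$, and hence converges weakly to $\int\zeta\curl B\,dt$. Applying \eqref{dual} to
$B^l$ and letting $l\to\infty$ gives $\int\zeta\,(\curl B,\beta)\,dt=0$. Since
$\zeta$ is arbitrary, this contradicts \eqref{nonzero}.
\end{proof}

\begin{remark}
In (ii), no sequence bounded in $L^4(0,T;H^1)$ converges to $B$, even in the sense of
distributions. The loss also stays away from zero if $B_\theta\cdot n$ is penalized in
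$H^{1/2}(\pO)$ or is set to zero exactly. Since $\omega/(\omega-\pi)\to2$ as
$\omega\to2\pi$, the spatial exponent $2$ for $B_\theta\cdot n$ is the largest one
for which Theorem \ref{T:loss} holds in all planar Lipschitz domains.

The functional in \cite[Theorem 4]{Qiu} contains no term for the condition
$n\times\curl B=0$. Read literally, its smallness requires the networks themselves to
be small in $L^4(0,T;H^1)$. If these norms are only assumed bounded, (i) shows that a
term for that condition is necessary. Under such a bound,
\[
\|u_\theta\times B_\theta\|_{L^2L^2_\partial}
\le C\|u_\theta\|_{L^4(0,T;H^{1/2}(\pO))}\|B_\theta\|_{L^4(0,T;H^1)},
\]
so $\cE$ is dominated by the residual norms used in \cite{Qiu} together with
$\|n\times\curl B_\theta\|_{L^2L^2_\partial}$. Theorem \ref{T:main} therefore contains
the estimate of \cite{Qiu} in this completed form.
\end{remark}

\end{document}
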